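\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cl}{{\rm cl}}
\newcommand{\eop}{\hfill\framebox[2mm]{}\medskip}
\begin{document}
\parindent 16pt
\title{\Large\bf Weakly Non-Conflicting Ordering Cones and Exact Existence Criteria for Vector Optimization in Inductive Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\begin{minipage}{124mm}
{\bf Abstract}\ \ Let each step of a locally convex inductive limit $(E,\xi)={\rm ind}(E_n,\xi_n)$ be ordered by a solid pointed convex cone $S_n$. Qiu proved that, for non-conflicting cones, every countably compact subset of the first step has a lastingly weakly efficient point. We introduce weak non-conflict and show that it is equivalent to a scalarization by finitely many continuous linear functionals, ordered lexicographically. This gives an existence theorem for linearly pseudocompact sets, a class containing all weakly countably compact sets. The sets may lie in any step or in $E$ itself, and no regularity of the inductive limit is assumed. The new condition is also necessary: always for the first step, and for all steps and for $E$ in every (LF)-space. Exact criteria for lastingly efficient points and for lastingly globally properly efficient points are obtained as well.\\

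{\bf MR(2020) Subject Classification} 46A03, 46A13, 90C29, 90C48
\end{minipage}
\end{center}
\vskip 1cm

\section*{\large\bf 1 \ \ Introduction}

All locally convex spaces in this paper are real and Hausdorff, and $X^*$ stands for the topological dual of $X$. An ordering cone is a convex cone $S$ with $S\cap(-S)=\{0\}$; it is solid if it has interior points. For $M\subset X$, let $C(M)$ be the smallest convex cone containing $M$ and $0$. Given $D\subset X\backslash\{0\}$, we call $a\in A$ a $D$-minimal point of $A$ if $(A-a)\cap(-D)=\emptyset$. The efficient points of $A$ with respect to $S$ are obtained for $D=S\backslash\{0\}$, and the weakly efficient points for $D={\rm int}\,S$ (see [1, 2]).

Let $\{0\}\neq E_1\subsetneq E_2\subsetneq\cdots$ be locally convex spaces with topologies $\xi_n$ and continuous inclusions. Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ be their locally convex inductive limit, assumed to be Hausdorff (see [3, 4]). It is an (LF)-space if all steps are Fr\'echet spaces. We also write $(E_\infty,\xi_\infty)$ for $(E,\xi)$. Each $E_n$, $n\in N=\{1,2,\ldots\}$, carries an ordering cone $S_n$, and we put $K_n={\rm int}_{\xi_n}S_n$. Qiu [5] introduced the following notions for subsets of $E_1$; they make sense for all subsets of $E$.\medskip

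{\bf Definition 1.1}\ \ A point of $A\subset E$ is lastingly efficient if it is $(S_n\backslash\{0\})$-minimal for all $n$. When all $S_n$ are solid, it is lastingly weakly efficient if it is $K_n$-minimal for all $n$.\medskip

In [5] the sequence $(S_n)$ is called non-conflicting if
$$-S_j\not\subset\cl_{\xi_n}(S_1+\cdots+S_n)\quad\mbox{whenever } j\le n.\eqno{(1)}$$
The main result there [5, Theorem 2.1] states that, for solid cones satisfying (1), each nonempty countably compact subset of $(E_1,\xi_1)$ has a lastingly weakly efficient point. This leaves several problems. What is the exact condition on the cones? What happens when the feasible set lies in a later step, or is compact only in $E$ and lies in no step? When do lastingly efficient points exist? The last question is raised in [5] but not answered there.

We show that, for feasible sets in arbitrary steps, it suffices to stop the sum in (1) at $j$:
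$$-S_j\not\subset\cl_{\xi_n}(S_1+\cdots+S_j)\quad\mbox{whenever } j\le n.\eqno{(2)}$$
For feasible sets in the whole inductive limit, it suffices that
$$-S_n\not\subset\cl_{\xi}(S_1+\cdots+S_n)\quad\mbox{for all } n.\eqno{(3)}$$
Both are instances of one condition, called weak non-conflict. Under it, countable compactness can be relaxed to compactness of the finite-dimensional continuous linear images (Theorem 2.1). Conversely, (2) is necessary when the steps are metrizable, and (3) is necessary in every (LF)-space (Theorem 3.1). Sections 4 and 5 treat efficiency and proper efficiency.

Let us indicate what is due to others. In the first step, all the dominance relations are open. Hence existence for compact subsets of $E_1$ also follows from the theorem of Bergstrom [6] and Walker [7] on acyclic relations. That theorem does not cover later steps or $E$, where $K_1$ is no longer open. For one convex cone, Sterna-Karwat [8, 9] studied the class of cones that ensure efficient points in compact sets. Her condition requires that the intersection of the cone with a closed subspace be a subspace whenever its closure is. Our conditions are related to hers. However, they involve only finitely many cones at a time in the case of weak efficiency, and our converse results concern a union of cones, whose dominance relation is not transitive. Lexicographic descriptions of vector orders go back to Hausner and Wendel [10]. The equicontinuity argument in Lemma 2.3 adapts the one used by Grothendieck [11] for bounded sets in inductive limits of (DF)-spaces.

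\section*{\large\bf 2 \ \ Weakly non-conflicting ordering cones and existence of lastingly weakly efficient points}

In Sections 2 and 3 all $S_n$ are solid. Fix $k\in N\cup\{\infty\}$ and put
$$X=(E_k,\xi_k),\quad X_n=(E_{\min(n,k)},\xi_{\min(n,k)}),\quad G_n=K_n\cap X,\quad G=\bigcup_{n\in N}G_n.$$
The set $G_n$ is open in $X_n$, convex, stable under multiplication by positive scalars, and does not contain $0$. It equals $K_n$ for $n\le k$ and may be empty for $n>k$. The lastingly weakly efficient points of $A\subset X$ are exactly its $G$-minimal points. An absolutely convex set is a $0$-neighborhood in $X$ as soon as its trace on each $X_n$ is a $0$-neighborhood in $X_n$.\medskip

{\bf Definition 2.1}\ \ The sequence $(S_n)$ is weakly non-conflicting in $E_k$ if
$$-G_n\not\subset\cl_{\xi_k}C(G_1\cup\cdots\cup G_n)\quad\mbox{whenever } G_n\neq\emptyset.$$

Since $S_i\subset\cl_{\xi_i}K_i$, for $n\le k$ this says that $-S_n\not\subset\cl_{\xi_k}(S_1+\cdots+S_n)$. In particular, weak non-conflict in $E$ is condition (3).\medskip

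{\bf Definition 2.2}\ \ A set $A\subset X$ is linearly pseudocompact if $F(A)$ is compact for every $r\in N$ and every continuous linear map $F:X\to R^r$. Such a map $F=(f_1,\ldots,f_r)$ is lexicographically positive on $M$ if, for each $x\in M$, the vector $F(x)$ is nonzero and its first nonzero coordinate is positive.\medskip

Weakly countably compact sets, and more generally weakly pseudocompact sets, are linearly pseudocompact. So is the unit sphere of $\ell^2$, which is not weakly pseudocompact. Every linearly pseudocompact set is weakly bounded, hence bounded.\medskip

{\bf Lemma 2.1}\ \ {\sl Let $O$ be an open subset of a locally convex space $Y$, and let $h$ be a linear functional with $h\ge0$ on $O$. If $V$ is an absolutely convex $0$-neighborhood and $v+V\subset O$, then $|h|\le h(v)$ on $V$. Consequently, either $h=0$ on $Y$ or $h>0$ on $O$.}\medskip

{\bf Proof}\ \ For $x\in V$ we have $h(v\pm x)\ge0$. If $h(v)=0$ for some $v\in O$, then $h$ vanishes on an absorbing set.\eop

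{\bf Lemma 2.2}\ \ {\sl {\rm (i)} $(S_n)$ is weakly non-conflicting in $E_k$ iff for each $n$ there is $h_n\in X^*$ such that
$$h_n\ge0\ \mbox{ on } G_1\cup\cdots\cup G_n,\qquad h_n>0\ \mbox{ on } G_n.\eqno{(4)}$$

{\rm (ii)} Condition {\rm (2)} holds iff $(S_n)$ is weakly non-conflicting in $E_k$ for every finite $k$. In particular, {\rm (1)} implies weak non-conflict in every step.}\medskip

{\bf Proof}\ \ (i) If $G_n=\emptyset$, take $h_n=0$. Otherwise, separate a point of $-G_n$ from the closed convex cone in Definition 2.1. The resulting functional is nonnegative on $G_1\cup\cdots\cup G_n$ and positive at a point of $G_n$. By Lemma 2.1, applied in $X_n$, it is positive on $G_n$. The converse is clear.

(ii) Condition (2) is the requirement of Definition 2.1 for all pairs $n\le k<\infty$. Suppose that it holds and let $n>k$. The argument of (i), carried out in $E_n$, gives a member of $E_n^*$ that is nonnegative on $K_1\cup\cdots\cup K_n$ and positive on $K_n$. Its restriction to $E_k$ satisfies (4). Finally, (1) implies (2).\eop

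The next lemma is the step from finitely many cones to the whole sequence. It is the reason why we need no regularity assumption on $E$.\medskip

{\bf Lemma 2.3}\ \ {\sl Let $(S_n)$ be weakly non-conflicting in $E_k$. If a bounded set $B\subset X$ meets $G_n$ for infinitely many $n$, then there is $g\in X^*\backslash\{0\}$ with $g\ge0$ on $G$.}\medskip

{\bf Proof}\ \ Let $J=\{n:\,G_n\cap B\neq\emptyset\}$. For $n\in J$, choose $v_n\in G_n\cap B$ and an absolutely convex $0$-neighborhood $V_n$ in $X_n$ with $v_n+V_n\subset G_n$.

We first note that a sequence $(\varphi_l)$ in $X^*$ is equicontinuous if it has the following property:
$$\mbox{for each } n\in J,\ \ \varphi_l\ge0 \mbox{ on } G_n\ \mbox{ and }\ \varphi_l(v_n)\le1\ \mbox{ for all large } l.\eqno{(5)}$$
Indeed, by Lemma 2.1 all but finitely many $|\varphi_l|$ are bounded by $1$ on $V_n$. So the absolutely convex set $\{x:\,\sup_l|\varphi_l(x)|\le1\}$ meets $X_n$ in a $0$-neighborhood for each $n\in J$. As $J$ is infinite, this is true for every $n$, and the set is a $0$-neighborhood in $X$.

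Take $h_m$ as in (4). For $m\in J$ we have $0<\sup_B|h_m|<\infty$, so we may assume that
$$\sup_{x\in B}|h_m(x)|=1\qquad(m\in J).$$
The sequence $(h_m)_{m\in J}$ satisfies (5). By the Alaoglu--Bourbaki theorem it has a weak$^*$ cluster point $g\in X^*$, and (4) gives $g\ge0$ on $G$.

Suppose that $g=0$. Then for each $l$ there is $m_l\in J$ with $m_l\ge l$ and
$$h_{m_l}(v_n)\le 1/l\quad\mbox{for all } n\in J,\ n\le l.$$
The functionals $\varphi_l=l\,h_{m_l}$ satisfy (5). They are therefore equicontinuous, and so uniformly bounded on $B$. But $\sup_B|\varphi_l|=l$, a contradiction.\eop

{\bf Lemma 2.4}\ \ {\sl Suppose that every nonempty finite subset of $X$ has a lastingly weakly efficient point. Then for each $n$ there is $\phi_n\in X_n^*$ with $\phi_n\ge0$ on $G\cap X_n$ and $\phi_n>0$ on $G_n$.}\medskip

{\bf Proof}\ \ No sum $d_1+\cdots+d_s$ with $s\ge1$ and $d_i\in G$ is zero, since otherwise the set of its partial sums would have no $G$-minimal point. If $G_n=\emptyset$, take $\phi_n=0$. If not, $G_n+C(G\cap X_n)$ is a nonempty open convex subset of $X_n$ that misses $0$. Hence some $\phi_n\in X_n^*$ is positive on it, and in particular on $G_n$. For $v\in G_n$ and $d\in G\cap X_n$ we have $\phi_n(v+td)>0$ for all $t>0$, so $\phi_n(d)\ge0$.\eop

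We can now prove the main existence theorem.\medskip

{\bf Theorem 2.1}\ \ {\sl Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ be any inductive limit, let $S_n$ be a solid ordering cone in $E_n$ for each $n$, and let $k\in N\cup\{\infty\}$. The following are equivalent:

{\rm (i)} $(S_n)$ is weakly non-conflicting in $E_k$;

{\rm (ii)} for each bounded $B\subset E_k$ there are $r\in N$ and a continuous linear map $F:(E_k,\xi_k)\to R^r$ that is lexicographically positive on every $G_n$ meeting $B$.

\noindent These conditions imply:

{\rm (iii)} every nonempty linearly pseudocompact subset of $(E_k,\xi_k)$ has a lastingly weakly efficient point.

\noindent If $k$ is finite and {\rm (i)} holds, one can choose $F$ independent of $B$, with $r=k$.}\medskip

{\bf Proof}\ \ (i)$\Rightarrow$(ii). Take $h_n$ as in (4). If $B$ meets only finitely many $G_n$, put $g=0$ and choose $p\in N$ such that $B\cap G_n=\emptyset$ for $n>p$. Otherwise take $g$ from Lemma 2.3 and choose $p$ such that $g$ does not vanish on $X_p$. In this second case, Lemma 2.1 gives $g>0$ on $G_n$ for all $n\ge p$. In both cases put
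$$F=(g,h_p,h_{p-1},\ldots,h_1).$$
Let $G_n$ meet $B$ and let $x\in G_n$. If $n\le p$, then $g(x)\ge0$, $h_m(x)\ge0$ for $n<m\le p$, and $h_n(x)>0$. If $n>p$, we are in the second case and $g(x)>0$. Thus $F$ is lexicographically positive on $G_n$.

(ii)$\Rightarrow$(i). Let $G_n\neq\emptyset$. Apply (ii) to a finite set that meets each nonempty $G_i$ with $i\le n$. Let $h_n$ be the first coordinate of $F$ that does not vanish on $X_n$. It is nonnegative on $G_1\cup\cdots\cup G_n\subset X_n$, and it is positive on $G_n$ by Lemma 2.1. So (4) holds.

(ii)$\Rightarrow$(iii). Let $A$ be nonempty and linearly pseudocompact, and apply (ii) to the bounded set $B=A-A$. Minimizing the coordinates one after another, we find a lexicographically least element $F(a_0)$, $a_0\in A$, of the compact set $F(A)$. If $a_0-a\in G_n$ for some $a\in A$ and some $n$, then $G_n$ meets $B$. Hence $F(a)$ is lexicographically smaller than $F(a_0)$, which is impossible. So $a_0$ is $G$-minimal.

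Finally, let $k$ be finite and assume (i). By (iii), Lemma 2.4 applies. The functional $\phi_k\in X^*$ is nonnegative on $G$, and it is nonzero because $G_k=K_k\neq\emptyset$. By Lemma 2.1 it is positive on $G_n$ for all $n\ge k$. Therefore $(\phi_k,h_{k-1},\ldots,h_1)$ is lexicographically positive on $G$.\eop

By Lemma 2.2(ii), the case $k=1$ already contains [5, Theorem 2.1]. It shows moreover that there is a single $f\in E_1^*$ whose minimizers, over any subset of $E_1$, are lastingly weakly efficient.\medskip

{\bf Example 2.1}\ \ Let $E_n=R^n$, with unit vectors $e_i$, and let
$$S_n=\{t\in R^n:\ t_n\ge0,\ t_i\le0 \mbox{ for } i<n\}.$$
Condition (1) fails because $-S_1\subset S_2$. On the other hand, $h_n(t)=t_n$ satisfies (4), so Theorem 2.1 applies for every $k\le\infty$.

The bound $r=k$ is sharp here. Let $(f_1,\ldots,f_r)$ be lexicographically positive on $K_1\cup\cdots\cup K_k$. For $i<k$ we have $e_i\in S_i$ and $-e_i\in S_k$, so $f_1$ vanishes on $E_{k-1}$. Then $(f_2,\ldots,f_r)$ is lexicographically positive on $K_1\cup\cdots\cup K_{k-1}$, and induction gives $r\ge k$. Hence for $k=\infty$ the map $F$ must in general depend on $B$.

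\section*{\large\bf 3 \ \ Necessity of weak non-conflict}

We begin with two constructions of sets without minimal points. In neither of them is $D$ assumed to be convex.\medskip

{\bf Lemma 3.1}\ \ {\sl Let $Y$ be a metrizable locally convex space. Let $D\subset Y\backslash\{0\}$ be nonempty and stable under multiplication by positive scalars, with $-D\subset\cl\,C(D)$. Then there is a sequence $a_l\to0$ with $a_0=0$ and $a_l-a_{l+1}\in D$ for all $l\ge0$. In particular, the compact set $\{a_l:\,l\ge0\}$ has no $D$-minimal point.}\medskip

{\bf Proof}\ \ By the hypothesis, $L=\cl\,C(D)$ is a linear subspace. Fix $d\in D$ and a base $U_1\supset U_2\supset\cdots$ of absolutely convex $0$-neighborhoods. Put $b_0=0$. Given $b_{j-1}\in L$, we have $b_{j-1}-d\in L$, so there is $c\in C(D)$ with
$$b_j:=b_{j-1}-d-c\in L\cap U_j.$$
Write $b_{j-1}-b_j=d_1+\cdots+d_s$ with $s\ge1$ and $d_i\in D$. Choose $m\in N$ such that $(d_1+\cdots+d_i)/m\in U_j$ for all $i\le s$. We pass from $b_{j-1}$ to $b_j$ by subtracting $d_1/m,\ldots,d_s/m$ in turn, and doing this $m$ times. The points visited are
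$$b_{j-1}-\frac{q}{m}(b_{j-1}-b_j)-\frac1m(d_1+\cdots+d_i),\qquad 0\le q<m,\ \ 1\le i\le s.$$
For $j\ge2$ they lie in $[b_{j-1},b_j]+U_j\subset2U_{j-1}$. Listing these finite strings one after another, after $a_0=0$, gives the required sequence.\eop

An (LF)-space need not be metrizable, so it calls for a different construction. We use a theorem of Cascales, K\c{a}kol and Saxon [12]: an inductive limit of a sequence of metrizable locally convex spaces has countable tightness. That is, each point in the closure of a set lies in the closure of a countable subset of it.\medskip

{\bf Lemma 3.2}\ \ {\sl Let $E$ be an (LF)-space and $n\in N$. Let $D\subset E_n\backslash\{0\}$ be nonempty and stable under multiplication by positive scalars, with $-D\subset\cl_\xi C(D)$. Then $(E,\xi)$ contains a nonempty convex linearly pseudocompact set with no $D$-minimal point.}\medskip

{\bf Proof}\ \ Start with a singleton $M_1\subset D$. By countable tightness there are countable sets $M_1\subset M_2\subset\cdots\subset D$ with $-M_i\subset\cl_\xi C(M_{i+1})$. List their union as $(d_j)_{j\in N}$, with repetitions if necessary. Then
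$$-d_j\in\cl_\xi C(\{d_i:\,i\in N\})\quad\mbox{for all } j.\eqno{(6)}$$
Let $q_1\le q_2\le\cdots$ be seminorms defining $\xi_n$. After multiplying each $d_j$ by a positive number, we may assume that $q_j(d_j)\le2^{-j}$. As $E_n$ is complete, $Tt=\sum_jt_jd_j$ defines a linear map $T:\ell^2\to E_n$. For $f\in E^*$ we have $w_f:=(f(d_j))_j\in\ell^2$ and $f(Tt)=\langle w_f,t\rangle$. Put
$$P=\{t\in\ell^2:\,\|t\|<1\}\cup\{w_f:\,f\in E^*,\ \|w_f\|=1\},\qquad A=T(P).$$
Since the norm of $\ell^2$ is strictly convex, $P$ and $A$ are convex.

Let $F=(f_1,\ldots,f_r)$ with $f_i\in E^*$, and let $\pi$ be the orthogonal projection onto $H={\rm span}\{w_{f_1},\ldots,w_{f_r}\}$. Then $FT=FT\pi$. The closed unit ball $B_H$ of $H$ is contained in $P$, and $\pi(P)\subset B_H$. So $F(A)=FT(B_H)$ is compact, and $A$ is linearly pseudocompact.

Let $t\in P$. If $\|t\|<1$, then $t-\varepsilon e_1\in P$ for small $\varepsilon>0$, so $Tt-\varepsilon d_1\in A$. Otherwise $t=w_f\neq0$. If $f(d_j)\le0$ for all $j$, then (6) would give $w_f=0$. Hence $t_j>0$ for some $j$. Then $\|t-t_je_j\|<1$, so $Tt-t_jd_j\in A$. In neither case is $Tt$ a $D$-minimal point of $A$.\eop

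{\bf Theorem 3.1}\ \ {\sl Let $k\in N\cup\{\infty\}$. In each of the following cases, $(S_n)$ is weakly non-conflicting in $E_k$ if and only if every nonempty subset of $(E_k,\xi_k)$ of the indicated kind has a lastingly weakly efficient point.

{\rm (a)} $E$ is an (LF)-space; linearly pseudocompact sets.

{\rm (b)} $(E_k,\xi_k)$ is metrizable; compact sets.

{\rm (c)} $k=1$, or all inclusions $E_n\to E_{n+1}$ are topological embeddings, or all of them have dense range; finite sets.}\medskip

{\bf Proof}\ \ Theorem 2.1 gives the ``only if'' parts.

(a) and (b). Suppose that the requirement of Definition 2.1 fails for some $n$, and put $D=G_1\cup\cdots\cup G_n\subset X_n$. The convex cone $\cl_{\xi_k}C(D)$ contains $G_n$ and $-G_n$, hence also $G_n-G_n=X_n$. So it contains $-D$. Lemma 3.1 now proves (b), and with it (a) for finite $k$. Lemma 3.2 proves (a) for $k=\infty$.

(c) Take $\phi_n$ from Lemma 2.4. We verify (4). If $k=1$ or the inclusions are embeddings, each $X_n$ is a topological subspace of $X$; for $k=\infty$ this is the standard property of strict inductive limits [4, II.6.4]. A Hahn--Banach extension of $\phi_n$ then serves as $h_n$.

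Let the inclusions have dense range, so that $E_1$ is dense in every step. If $k$ is finite, $\phi_k$ does not vanish on $E_1$. By Lemma 2.1 it is positive on every $G_n$, and we take $h_n=\phi_k$.

It remains to treat $k=\infty$. Choose $u_n$ and absolutely convex $0$-neighborhoods $V_n$ in $E_n$ with $u_n+V_n\subset K_n$. Each $\phi_m$ is positive on $K_1$, by density and Lemma 2.1, so we may assume that $\phi_m(u_1)=1$. We claim that
$$c_n:=\sup_{m\ge n}\phi_m(u_n)<\infty\quad\mbox{for all } n.$$
If not, $\phi_{m_l}(u_n)\to\infty$ for some $n$ and some $m_l\ge n$. The functionals $\phi_{m_l}/\phi_{m_l}(u_n)$ are bounded by $1$ on $V_n$, so their restrictions to $E_n$ have a weak$^*$ cluster point $\psi\in E_n^*$. We have $\psi(u_n)=1$, $\psi\ge0$ on $K_1$, and $\psi(u_1)=0$. By Lemma 2.1, $\psi$ vanishes on $E_1$, which contradicts density. This proves the claim.

Thus $|\phi_m|\le c_n$ on $V_n$ for $m\ge n$. The pointwise limit $\phi$ of $(\phi_m)$ along a free ultrafilter on $N$ is therefore a linear functional on $E$ that is bounded on each $V_n$. So $\phi\in E^*$. It is nonnegative on each $K_n$ and $\phi(u_1)=1$. By Lemma 2.1 it is positive on each $K_n$, and we take $h_n=\phi$.\eop

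{\bf Corollary 3.1}\ \ {\sl {\rm (i)} In an (LF)-space, {\rm (3)} holds iff every nonempty linearly pseudocompact subset of $E$ has a lastingly weakly efficient point.

{\rm (ii)} If the steps are metrizable, {\rm (2)} holds iff every nonempty compact subset of every step has such a point.

{\rm (iii)} If the inclusions are all embeddings or all have dense range, then {\rm (1)} implies that every nonempty linearly pseudocompact subset of $E$ has such a point.}\medskip

{\bf Proof}\ \ Parts (i) and (ii) follow from Theorem 3.1 and Lemma 2.2(ii). For (iii), note that every finite set lies in a step, so under (1) it has a lastingly weakly efficient point if it is nonempty. By Theorem 3.1(c), $(S_n)$ is weakly non-conflicting in $E$, and Theorem 2.1 applies.\eop

The case $k=\infty$ does not reduce to the steps, even for dense inclusions. For instance, let $E_n=\prod_{i\le n}\ell^2\times\prod_{i>n}\ell^1$ and $y\in\ell^2\backslash\ell^1$, and let $y^{(j)}$ have $y$ in the $j$-th place and $0$ elsewhere. Every closed $0$-neighborhood in $E$ contains the $j$-th copy of $\ell^1$, hence that of $\ell^2$, for all large $j$. So $\{0\}\cup\{y^{(j)}:\,j\in N\}$ is compact in $E$, but it lies in no step.

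The next example shows that (1) cannot replace (3) in general, even for $\xi$-compact subsets of $E_1$.\medskip

{\bf Example 3.1}\ \ Let $Z$ be a vector space with Hamel basis $\{x_j,\,y_{ij}:\,i,j\in N\}$. Let $p_n$ be the gauge of the absolutely convex hull of the vectors
$$x_j,\quad i\,y_{ij}\ \ (i,j\in N),\qquad j(x_j-y_{ij})\ \ (i\le n,\ j\in N).$$
Then $p_{n+1}\le p_n$. Let $E_1={\rm span}\{x_j\}$ with the norm $p_1$. For $n\ge2$, let $E_n=Z\times R^{n-1}$ with the norm $p_n(z)+|t_2|+\cdots+|t_n|$. All coordinate functionals are continuous on each step, so these are indeed norms and $E$ is Hausdorff.

Define $f_n$ on $Z$ by $f_n(x_j)=1$, $f_n(y_{ij})=1$ for $i\le n$, and $f_n(y_{ij})=0$ for $i>n$. Then $|f_n|\le np_n$. Let $S_n=K_n\cup\{0\}$, where
$$K_1=\{z\in E_1:\,f_1(z)>0\},\qquad K_n=\Big\{(z,t)\in E_n:\ t_n>p_n(z)+\sum_{2\le i<n}|t_i|\Big\}\quad(n\ge2).$$
The functional $f_n(z)+n(t_2+\cdots+t_n)$ belongs to $E_n^*$ and is positive on $K_1\cup\cdots\cup K_n$. Hence (1) holds.

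Let $U$ be a convex $0$-neighborhood in $E$. Since $p_2(y_{ij})\le1/i$, there is $i\ge2$ with $y_{ij}\in U/2$ for all $j$. Since $p_i(x_j-y_{ij})\le1/j$, we get $x_j\in U$ for all large $j$. Thus $x_j\to0$ in $E$, and the set $A=\{-(1-1/j)x_j:\,j\in N\}$, which contains $0$, is $\xi$-compact. But $f_1$ has no minimum on $A$, so $A$ has no $K_1$-minimal point.\medskip

{\bf Example 3.2}\ \ Metrizability cannot be omitted in Theorem 3.1(b). Let $E_1=\ell^1$ with its norm, and let $E_n=(\ell^1,\sigma(\ell^1,c_0))\times R^{n-1}$ for $n\ge2$. Put $f(x)=\sum_ix_i$ and
$$S_1=\{x:\,f(x)\ge\|x\|/2\},\qquad S_n=\{(x,t_2,\ldots,t_n):\,t_n>0\}\cup\{0\}\quad(n\ge2).$$
As $x+3\|x\|e_j\in S_1$ for all $x$ and $j$, the cone $S_1$ is weak$^*$ dense in $\ell^1$. So $(S_n)$ is not weakly non-conflicting in $E_2$.

Now let $A\subset E_2$ be nonempty and compact. The set where $t_2$ attains its minimum $c$ on $A$ has the form $A'\times\{c\}$, with $A'$ bounded and norm closed. Ekeland's principle [13] gives $a_0\in A'$ with $f(a)>f(a_0)-\|a-a_0\|/2$ for all $a\in A'\backslash\{a_0\}$. Then $(a_0,c)$ is lastingly weakly efficient in $A$.

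\section*{\large\bf 4 \ \ Existence of lastingly efficient points}

Condition (1) does not ensure lastingly efficient points. Take $E_n=R^{n+1}$, $S_1=\{t:\,t_1\le0,\ t_2\ge0\}$, and $S_n=R^{n+1}_+$ for $n\ge2$. The functional $t\mapsto t_2$ shows that (1) holds, yet $\{0,e_1\}$ has no lastingly efficient point. From now on the cones need not be solid.\medskip

{\bf Definition 4.1}\ \ Put $Q=\bigcup_n(S_n\cap E_k)\backslash\{0\}$. The sequence $(S_n)$ is hereditarily non-conflicting in $E_k$ if $-M\not\subset\cl_{\xi_k}C(M)$ for every nonempty $M\subset Q$.\medskip

For one convex cone, the criterion below is that of Sterna-Karwat [8, 9]. Its sufficiency is essentially her existence theorem, applied to $C(Q)$ in the weak topology, and we include a short proof. The new point is necessity for the union $Q$, which comes from Lemma 3.1.\medskip

{\bf Theorem 4.1}\ \ {\sl Let $k\in N\cup\{\infty\}$ and let $(E_k,\xi_k)$ be metrizable. The following are equivalent:

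{\rm (i)} $(S_n)$ is hereditarily non-conflicting in $E_k$;

{\rm (ii)} every nonempty weakly compact subset of $E_k$ has a lastingly efficient point;

{\rm (iii)} every subset of $E_k$ consisting of a convergent sequence and its limit has a lastingly efficient point.

\noindent The implication {\rm (i)}$\Rightarrow${\rm (ii)} holds without metrizability.}\medskip

{\bf Proof}\ \ (i)$\Rightarrow$(ii). We choose $f_\alpha\in E_k^*$ by transfinite recursion. Let
$$M_\alpha=\{d\in Q:\,f_\beta(d)=0\mbox{ for all }\beta<\alpha\}.$$
If $M_\alpha\neq\emptyset$, then (i) and the separation theorem give $f_\alpha$ that is nonnegative and not identically zero on $M_\alpha$. The sets $M_\alpha$ decrease strictly, so $M_\gamma=\emptyset$ for some ordinal $\gamma$.

Let $A$ be nonempty and weakly compact. Put $A_0=A$, let $A_{\alpha+1}$ be the set of minimizers of $f_\alpha$ on $A_\alpha$, and take intersections at limit ordinals. All these sets are nonempty and weakly compact. Choose $a_0\in A_\gamma$, and suppose that $d=a_0-a\in Q$ for some $a\in A$. Let $\alpha<\gamma$ be the first index with $f_\alpha(d)\neq0$. Then $d\in M_\alpha$, so $f_\alpha(a)<f_\alpha(a_0)$. But $f_\beta(a)=f_\beta(a_0)$ for all $\beta<\alpha$, so $a\in A_\alpha$. This contradicts $a_0\in A_{\alpha+1}$. Hence $a_0$ is lastingly efficient.

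(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). If a set $M$ violates Definition 4.1, apply Lemma 3.1 to $D=\{td:\,t>0,\ d\in M\}\subset Q$. The resulting set violates (iii).\eop

\section*{\large\bf 5 \ \ Existence of lastingly globally properly efficient points}

Assume that $S_n\neq\{0\}$ for all $n$.\medskip

{\bf Definition 5.1} (see [5, 14])\ \ A convex cone $W_n\subset E_n$ is a dilating cone of $S_n$ if $S_n\backslash\{0\}\subset{\rm int}_{\xi_n}W_n$. A point $a_0\in A$ is lastingly globally properly efficient if each $S_n$ has a dilating cone $W_n$ with $(A-a_0)\cap(-W_n)=\{0\}$.\medskip

The first part of the following theorem extends [5, Theorem 3.1], and the second part gives a converse.\medskip

{\bf Theorem 5.1}\ \ {\sl {\rm (i)} Let $k\in N\cup\{\infty\}$. Suppose that the cones $S_n$ have pointed dilating cones $W_n$ such that $(W_n)$ is weakly non-conflicting in $E_k$. Then every nonempty linearly pseudocompact subset of $E_k$ has a lastingly globally properly efficient point.

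{\rm (ii)} Let $E_1$ be a separable Fr\'echet space in which every nonempty compact convex set has a lastingly globally properly efficient point. Then dilating cones as in {\rm (i)} exist for $k=1$.}\medskip

{\bf Proof}\ \ (i) Theorem 2.1 gives a point that is lastingly weakly efficient with respect to $(W_n)$. It satisfies Definition 5.1 with the dilating cones $\{0\}\cup{\rm int}_{\xi_n}W_n$.

(ii) Choose a sequence $(z_j)$ with dense linear span in $E_1$, scaled so that $\sum_jq(z_j)<\infty$ for every continuous seminorm $q$. Put $Tt=\sum_jt_jz_j$ for $t\in\ell^2$. On the closed unit ball of $\ell^2$, the map $T$ is a uniform limit of weakly continuous finite-rank maps. So the image $A$ of this ball is compact and convex.

Let $a_0=Tt_0$, $\|t_0\|\le1$, be lastingly globally properly efficient in $A$, with dilating cones $W_n$. Since $A$ is not a singleton, $W_n\neq E_n$. Hence $0\notin{\rm int}_{\xi_n}W_n$, and $A-a_0$ misses $-{\rm int}_{\xi_n}W_n$. By separation there is $f_n\in E_n^*$ with $f_n>0$ on ${\rm int}_{\xi_n}W_n$ and $f_n\ge0$ on $A-a_0$.

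If $f_n$ does not vanish on $E_1$, then $w_n=(f_n(z_j))_j$ is a nonzero element of $\ell^2$, and $t_0$ minimizes $\langle w_n,\cdot\rangle$ on the unit ball. So $t_0=-w_n/\|w_n\|$. This applies in particular to $n=1$. As the span of $(z_j)$ is dense, each $f_n|_{E_1}$ is therefore zero or a positive multiple of $f_1$.

The cones $W_n'=\{x\in E_n:\,f_n(x)>0\}\cup\{0\}$ are pointed dilating cones of $S_n$, and for them (4) holds with $k=1$ and $h_n=f_1$. By Lemma 2.2(i), $(W_n')$ is weakly non-conflicting in $E_1$.\eop

\noindent{\bf References}
\begin{description}
\item{[1]} D. T. Luc, Theory of Vector Optimization, Springer, Berlin, 1989.
\item{[2]} J. Jahn, Vector Optimization, Springer, Berlin, 2004.
\item{[3]} K. D. Bierstedt, An introduction to locally convex inductive limits, in: Functional Analysis and its Applications, World Scientific, Singapore, 1988, pp. 35--133.
\item{[4]} H. H. Schaefer, Topological Vector Spaces, Springer, New York, 1971.
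\item{[5]} J. H. Qiu, Non-conflicting ordering cones and vector optimization in inductive limits, arXiv:1312.2663.
\item{[6]} T. C. Bergstrom, Maximal elements of acyclic relations on compact sets, J. Econom. Theory {\bf 10} (1975) 403--404.
\item{[7]} M. Walker, On the existence of maximal elements, J. Econom. Theory {\bf 16} (1977) 470--474.
\item{[8]} A. Sterna-Karwat, On existence of cone-maximal points in real topological linear spaces, Israel J. Math. {\bf 54} (1986) 33--41.
\item{[9]} A. Sterna-Karwat, A note on convex cones in topological vector spaces, Bull. Austral. Math. Soc. {\bf 35} (1987) 97--109.
\item{[10]} M. Hausner, J. G. Wendel, Ordered vector spaces, Proc. Amer. Math. Soc. {\bf 3} (1952) 977--982.
\item{[11]} A. Grothendieck, Sur les espaces (F) et (DF), Summa Brasil. Math. {\bf 3} (1954) 57--123.
\item{[12]} B. Cascales, J. K\c{a}kol, S. A. Saxon, Weight of precompact subsets and tightness, J. Math. Anal. Appl. {\bf 269} (2002) 500--518.
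\item{[13]} I. Ekeland, On the variational principle, J. Math. Anal. Appl. {\bf 47} (1974) 324--353.
\item{[14]} X. Y. Zheng, Proper efficiency in locally convex topological vector spaces, J. Optim. Theory Appl. {\bf 94} (1997) 469--486.
\end{description}

\end{document}
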